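\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Adv}{\mathsf{Adv}_{\leq D}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mm}{\mathbf m}
\newcommand{\Sb}{\Sigma_{\mathrm{bad}}}
\newcommand{\Sg}{\Sigma_{\mathrm{good}}}
\def\ER{Erd\H{o}s--R\'enyi\ }

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{conjecture}[thm]{Conjecture}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Computational Lower Bounds\\ for Correlated Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

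\begin{document}
\maketitle

\begin{abstract}
Li \cite{Li25} showed that the low-degree conjecture implies the hardness of three tasks below Otter's threshold. The first is partial matching in sparse correlated \ER graphs. The other two concern correlated stochastic block models below the Kesten--Stigum threshold: partial matching, and testing against independent block models. We give a short, self-contained proof of all three statements. Apart from the conjecture, it uses only Otter's count of trees.

There are two main ingredients. First, the low-degree advantage is bounded by the Frobenius norm of a positive semidefinite matrix, so that no moment has to be computed under a conditioned measure. Second, a resampling reduction replaces the low-degree analysis of a block-model null. The proof also gives a wider range of running times in the first statement, excludes constant success probability in the second, and removes the assumption of large average degree from the third.
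\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In graph matching one observes two noisy copies of a graph, one of them with scrambled vertex labels, and tries to restore the labels. Its average-case complexity is usually studied in the following two models. We treat the second as a special case of the first.

\begin{defn}[Correlated stochastic block model]\label{def:SBM}
Let $k\geq1$ be an integer, $p=\lambda/n$, $\epsilon\in[0,1)$ and $s\in(0,1)$. Give the vertices $i\in[n]$ independent uniform labels $\sigma_i\in\mathbb Z_k$, and put $\omega_e=k\mathbf 1_{\{\sigma_i=\sigma_j\}}-1$ for each pair $e=\{i,j\}$. Given $\sigma$, the parent graph $G$ contains each pair $e$ independently with probability $p(1+\epsilon\omega_e)$. The law of $G$ is the stochastic block model (SBM) $\mathcal S(n,\frac\lambda n;k,\epsilon)$. Form $A_0$ and $B_0$ by two independent subsamplings of $G$, each keeping every edge independently with probability $s$. We observe
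\[
(A,B)=(A_0,\pi_*(B_0))\,,
\]
where $\pi_*$ is an independent uniform permutation of $[n]$. The law of $(A,B)$ is written $\mathcal S(n,\frac\lambda n;k,\epsilon;s)$. We set
\[
q=ps\,,\qquad \rho=\frac{s(1-p)}{1-ps}=\frac{s-q}{1-q}\leq s\,.
\]
\end{defn}

\begin{defn}[Correlated \ER model]\label{def:ER}
When $k=1$ we have $\omega_e=0$, and we take $\epsilon=0$. Then $A$ and $B$ are \ER graphs $\mathcal G(n,q)$ with edge correlation $\rho$. Their joint law is written $\mathcal G(n,q;\rho)$.
\end{defn}

Let $\alpha\approx0.338$ be Otter's constant \cite{Otter48}. For sparse correlated \ER graphs with $\rho>\sqrt\alpha$, statistics based on trees give efficient algorithms for detecting the correlation and, if the degree is large enough, for recovering a positive fraction of $\pi_*$ \cite{MWXY24,MWXY23,GMS24}. The corresponding lower bounds were obtained in three steps.
\begin{itemize}
\item Ding, Du and Li \cite{DDL25} proved low-degree hardness of detection in $\mathcal G(n,q;\rho)$ for $q=n^{-1+o(1)}$ and $\rho<\sqrt\alpha$.
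\item Chen, Ding, Gong and Li \cite{CDGL24} proved low-degree hardness of testing correlated SBMs against independent \ER graphs, when $s<\sqrt\alpha$ and each graph is below the Kesten--Stigum threshold, that is, $\epsilon^2\lambda s<1$.
\item Li \cite{Li25} introduced algorithmic contiguity. He used it to pass from these detection problems to partial matching, and to testing against independent SBMs.
\end{itemize}
The proof in \cite{Li25} imports the main technical estimates of both earlier papers, and adds a further low-degree calculation for the last problem. The whole argument is therefore long.

\begin{question}
Do the lower bounds of \cite{Li25} have a short proof from first principles?
\end{question}

We give such a proof. The following statement contains the main theorem of that paper, \cite[Theorem~1.6]{Li25}. Its precise forms are Theorems~\ref{thm:recovery} and~\ref{thm:detection}.

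\begin{thm}[Informal]\label{thm:informal}
Under the low-degree conjecture (Conjecture~\ref{conj}), no efficient algorithm does any of the following.
\begin{enumerate}
\item[(1)] Recover a positive fraction of $\pi_*$ with probability $\Omega(1)$ in $\mathcal G(n,q;\rho)$, when $q=n^{-1+o(1)}$ and $\rho<\sqrt\alpha$.
\item[(2)] Recover a positive fraction of $\pi_*$ with probability $\Omega(1)$ in $\mathcal S(n,\frac\lambda n;k,\epsilon;s)$, when $\lambda=O(1)$ and $s<\min\{\sqrt\alpha,\frac1{\epsilon^2\lambda}\}$.
\item[(3)] Strongly distinguish the model in Item~(2) from two independent samples of $\mathcal S(n,\frac{\lambda s}n;k,\epsilon)$.
\end{enumerate}
\end{thm}

\begin{remark}
Each item is somewhat stronger than its precise counterpart in \cite[Theorem~3.3 and Corollary~4.2]{Li25}. In Item~(1), running time is measured by a degree parameter $D$, and we do not need the restriction $\log D=o(\sqrt{\log n})$. In Item~(2), \cite{Li25} excludes only success probability $1-o(1)$. In Item~(3), \cite{Li25} requires the average degree to be a large constant.
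\end{remark}

\subsection{Key challenges and ideas}\label{subsec:ideas}

Most of the length of the earlier proof has a single cause. Rare subgraphs of $G$ make the low-degree advantage diverge, so one must condition on a good event. Conditioning destroys the independence of the edges, and with it the exact cancellations on which the calculation depends. In \cite{DDL25,CDGL24} these cancellations are recovered approximately, one Fourier coefficient at a time, after a reduction to ``admissible'' polynomials. We proceed differently.
\begin{enumerate}
\item[(1)] After random relabeling, the two observed graphs are independent and identically distributed given $G$. Their joint Fourier coefficients therefore form a matrix $\Eb[\mm\mm^\top]$, where the vector $\mm$ is a function of $G$. Restricting to an event of $G$ decreases such a matrix in the positive semidefinite order, although individual entries may grow. We use the good event once, to bound a scalar factor in a Cauchy--Schwarz inequality, and then discard it. All moments are computed in the original model.
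\item[(2)] We split the graph indexing a coefficient into its bad components, which have too many cycles for their size, and its good components. Bad components are rare in $G$, so a first-moment bound that ignores cancellation suffices for them. Good components are hardly more numerous than trees, so a second-moment bound and Otter's theorem suffice for them.
\item[(3)] The two reductions rest on symmetry. A symmetrized matching algorithm sends vertex $1$ to vertex $1$ with probability exactly $1/n$ under the null. A test against independent SBMs can be calibrated on fresh samples, and this turns it into a test against independent \ER graphs.
\end{enumerate}
Thus one low-degree estimate, Proposition~\ref{prop:main}, gives all three items.

\subsection{Comparison to earlier work}\label{subsec:comparison}

We take two ideas from \cite{Li25}: conditioning on the image of one vertex, and hiding one informative sample among many null samples. The sequel \cite{Li26} observes that the second idea tolerates a growing advantage, which we also use. That paper combines it with the cross-validation method of \cite{DHSS25} to treat several models other than graph matching.

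The expansion over unlabeled graphs that produces Otter's constant is due to \cite{MWXY24}. Conditional low-degree calculations appear in \cite{BEH22,DMW25}, and the latter also uses first-moment bounds after conditioning. That one should condition the parent graph, and that dense subgraphs and short cycles are the obstructions, was found in \cite{DDL25,CDGL24}. We use none of the estimates in these papers.

For Item~(3), \cite[Theorem~4.1]{Li25} proves mutual algorithmic contiguity of the SBM and the \ER graph, using the method of \cite{SW25}. We neither need nor reprove this intermediate result. Our substitute, Lemma~\ref{lem:resample}, applies the exchangeability argument behind Monte Carlo tests and conditional randomization tests \cite{Dwass57,CFJL18}.

\subsection{Notation}\label{subsec:notation}

We write $\mathfrak S_n$ for the permutations of $[n]$, and $\Gamma$ for the subgroup that fixes $1$.
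\begin{itemize}
\item \emph{Graphs.} A graph $S$ is a set of edges. It has $|S|$ edges, its set of endpoints is $V(S)$, and $v(S)=|V(S)|$. In particular there are no isolated vertices. We write $X^S=\prod_{e\in S}X_e$.
\item \emph{Cycles.} If $S$ has $c(S)$ components, its cycle rank is $\beta(S)=|S|-v(S)+c(S)$. Its excess is $t(S)=\sum_J\max\{\beta(J)-1,0\}$, summed over its components $J$. Deleting $t(S)$ suitable edges leaves a \emph{pseudoforest}, a graph with at most one cycle in each component.
\item \emph{Classes and orbits.} $[S]$ is the isomorphism class of $S$, and $\Gamma S$ is its orbit under $\Gamma$. The class $[S]$ splits into at most $v(S)+1$ orbits, according to which vertex, if any, is placed at $1$.
\end{itemize}
Unless stated otherwise, sums over graphs, classes or orbits involve only graphs on $[n]$ with at most $D$ edges, and include the empty graph. We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. Throughout, $n$ is large, and implied constants depend neither on $n$ nor on the graphs being summed.

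\subsection{Organization of this paper}

Section~\ref{sec:framework} states the conjecture and proves the form of algorithmic contiguity that we need. Section~\ref{sec:recovery} proves the low-degree estimate and Items~(1) and~(2) of Theorem~\ref{thm:informal}. Section~\ref{sec:detection} proves Item~(3). The appendices prove two counting lemmas used in Section~\ref{sec:recovery}.

\section{Low-degree framework and algorithmic contiguity}\label{sec:framework}

Let $\Pb=\Pb_n$ and $\Qb=\Qb_n$ be laws of an observation $\mathsf Y\in\{0,1\}^{N}$, $N=N_n$, where $\Qb$ has full support. The low-degree advantage is
\[
\Adv(\Pb,\Qb)=\sup_{\deg f\leq D}\frac{\Eb_\Pb[f]}{\sqrt{\Eb_\Qb[f^2]}}\,.
\]
By Cauchy--Schwarz, it is the norm of the orthogonal projection of $\mathrm d\Pb/\mathrm d\Qb$ onto the polynomials of degree at most $D$ in $L^2(\Qb)$. It is always at least $1$.

\begin{defn}[Tests]
A $\{0,1\}$-valued algorithm $\mathcal A$ achieves \emph{strong detection} if $\Pb(\mathcal A=1)-\Qb(\mathcal A=1)=1-o(1)$, and \emph{weak detection} if this difference is $\Omega(1)$. It is a \emph{one-sided test} of $\Pb$ against $\Qb$, with level $\xi_n\to0$, if
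\[
\Pb(\mathcal A=1)=\Omega(1)\qquad\text{and}\qquad\Qb(\mathcal A=1)\leq\xi_n\,.
\]
\end{defn}

We assume the following version of the conjecture of Hopkins \cite{Hopkins18}. It is the special case of \cite[Conjecture~2.2(2)]{Li25} in which the null is not modified.

\begin{conjecture}[Low-degree conjecture]\label{conj}
Let $\Pb$ versus $\Qb$ be a ``natural'' testing problem. Suppose that $\Adv(\Pb',\Qb)=1+o(1)$ for some $\Pb'$ with $\TV(\Pb,\Pb')=o(1)$. Then, for some constant $C$, weak detection between $\Pb$ and $\Qb$ is impossible in time $n^{D/(\log n)^C}$.
\end{conjecture}

Some restriction to natural problems is necessary, since general formulations have counterexamples \cite{BHJK25,Mao26}. We invoke the conjecture only for the hidden-sample problem in the next proof, formed from the laws $\Pb^\bullet$ and $\Qb$ of Section~\ref{sec:recovery}. This is how \cite{Li25} uses it for partial matching.

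Algorithms may be randomized and may depend on the model parameters. As in \cite{Li25}, the number of repetitions in a reduction may depend on the level of the given test. Running times are at least $n$, so a polynomial overhead is absorbed by increasing $C$ by one.

\begin{thm}[Algorithmic contiguity, after \cite{Li25,Li26}]\label{thm:contiguity}
Suppose there is a constant $C_0$ such that, for all large $n$ and all $\eta\in(0,\frac12]$, some law $\Pb'$ satisfies
\begin{equation}\label{eq:tradeoff}
\TV(\Pb,\Pb')\leq\eta\qquad\text{and}\qquad\Adv(\Pb',\Qb)\leq C_0/\eta\,.
\end{equation}
Let $0<\xi_n\to0$. Under Conjecture~\ref{conj}, there is a constant $C$ such that no one-sided test of $\Pb$ against $\Qb$ with level $\xi_n$ runs in time $n^{D/(\log n)^C}$.
\end{thm}

\begin{proof}
Put $M=\min\{n,\lceil\xi_n^{-1/2}\rceil\}$, so that $M\to\infty$ and $M\xi_n\to0$. Let $\overline\Qb=\Qb^{\otimes M}$. Obtain $\overline\Pb$ by replacing one of the $M$ samples, chosen uniformly, by an independent sample of $\Pb$. Take $\Pb'$ from \eqref{eq:tradeoff} with $\eta=M^{-1/4}$, and define $\overline\Pb{}'$ in the same way. Then $\TV(\overline\Pb,\overline\Pb{}')\leq\eta=o(1)$.

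Let $L$ be the degree-$D$ projection of $\mathrm d\Pb'/\mathrm d\Qb$. We have $\Eb_\Qb[L]=1$ and $\Eb_\Qb[L^2]\leq C_0^2\sqrt M$. A polynomial $f(\mathsf Y_1,\dots,\mathsf Y_M)$ of degree at most $D$ has degree at most $D$ in each sample, so
\[
\Eb_{\overline\Pb{}'}[f]=\Eb_{\overline\Qb}\Big[f\cdot\frac1M\sum_{i=1}^ML(\mathsf Y_i)\Big]\,.
\]
Hence $\Adv(\overline\Pb{}',\overline\Qb)^2\leq1+\operatorname{Var}_\Qb(L)/M=1+o(1)$, and the conjecture applies to $\overline\Pb$ and $\overline\Qb$.

Given a one-sided test, run it on all $M$ samples and accept if some run accepts. The acceptance probability is $\Omega(1)$ under $\overline\Pb$ and at most $M\xi_n=o(1)$ under $\overline\Qb$. This is weak detection, with polynomial overhead.
\end{proof}

\section{Partial recovery in correlated random graphs}\label{sec:recovery}

Fix $\delta>0$. We work in one of two regimes.
\begin{description}
\item[(ER)] $k=1$, $q=n^{-1+o(1)}$ and $\rho\leq\sqrt\alpha-\delta$.
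\item[(SBM)] $k\geq2$ is fixed, $\lambda=O(1)$, $s\leq\sqrt\alpha-\delta$ and $\epsilon^2\lambda s\leq1-\delta$.
\end{description}
The degree $D=D_n\geq2$ is any integer sequence with
\begin{equation}\label{eq:degree}
\log D\cdot\log(2+nq)=o(\log n)\,.
\end{equation}
This implies $D=n^{o(1)}$, and is equivalent to it in (SBM). In (ER) it covers the range $\log D=o\big(\frac{\log n}{\log(nq)}\wedge\sqrt{\log n}\big)$ of \cite{Li25}.

\begin{defn}[Partial matching]
Let $\mathsf{OV}(\pi,\pi')=\frac1n\#\{i:\pi(i)=\pi'(i)\}$. An estimator $\widehat\pi(A,B)\in\mathfrak S_n$ achieves \emph{weak partial matching} if, for some constant $\iota>0$, we have $\mathsf{OV}(\widehat\pi,\pi_*)\geq\iota$ with probability $\Omega(1)$.
\end{defn}

\begin{thm}\label{thm:recovery}
Assume Conjecture~\ref{conj}, either (ER) or (SBM), and \eqref{eq:degree}. Then, for some constant $C$, weak partial matching is impossible in time $n^{D/(\log n)^C}$.
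\end{thm}

From now on $\Pb$ is the law of $(A,B)$, $\Pb^\bullet$ is its law given $\pi_*(1)=1$, and $\Qb=\mathcal G(n,q)^{\otimes2}$. The theorem rests on the following estimate, which does not use the conjecture.

\begin{proposition}\label{prop:main}
Assume either (ER) or (SBM), and \eqref{eq:degree}. There is a constant $C_0$ such that, for all large $n$ and all $\eta\in(0,\frac12]$, some law $\Pb'$ satisfies $\TV(\Pb^\bullet,\Pb')\leq\eta$ and $\Adv(\Pb',\Qb)\leq C_0/\eta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Suppose that $\widehat\pi$ achieves weak partial matching. Given $(A,B)$, draw independent uniform $\tau,\tau'\in\mathfrak S_n$ and run the estimator on $(\tau(A),\tau'(B))$. Accept if its output sends $\tau(1)$ to $\tau'(1)$.

Under $\Qb$ the relabeled pair is independent of $(\tau,\tau')$, so we accept with probability $1/n$. Under $\Pb^\bullet$, and for each value of $\tau$, the relabeled pair is a sample of the unconditioned model with latent matching $\widetilde\pi=\tau'\pi_*\tau^{-1}$. Also $\widetilde\pi(\tau(1))=\tau'(1)$. So we accept exactly when the estimator is correct at the independent uniform vertex $\tau(1)$. This has probability $\Eb[\mathsf{OV}(\widehat\pi,\pi_*)]=\Omega(1)$.

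We have built a one-sided test of $\Pb^\bullet$ against $\Qb$ with level $1/n$. Proposition~\ref{prop:main} and Theorem~\ref{thm:contiguity} now give the result.
\end{proof}

\subsection{Good and bad graphs}\label{subsec:good-bad}

Put $\phi_e(A)=(A_e-q)/\sqrt{q(1-q)}$ and $\phi_S=\prod_{e\in S}\phi_e$. The products $\phi_S(A)\phi_{S'}(B)$ with $|S|+|S'|\leq D$ are an orthonormal basis of the polynomials of degree at most $D$ in $L^2(\Qb)$. Define
\[
X_e=\Eb[\phi_e(A_0)\mid G]=\frac{sG_e-q}{\sqrt{q(1-q)}}\,.
\]
Given $\sigma$, these variables are independent. Since $\Eb[sG_e\mid\sigma]=q(1+\epsilon\omega_e)\leq kq$, they satisfy
\begin{equation}\label{eq:edge}
\Eb[X_e\mid\sigma]=\frac{\theta}{\sqrt n}\,\omega_e\,,\qquad
\Eb[X_e^2\mid\sigma]=\rho(1+\epsilon'\omega_e)\,,\qquad
\Eb\big[|X_e|\,\big|\,\sigma\big]\leq b\,,
\end{equation}
where $\theta=\epsilon\sqrt{nq/(1-q)}$, $\epsilon'=\epsilon\frac{1-2p}{1-p}\in[0,1]$ and $b=3k\sqrt q$. In both regimes we can fix constants $\gamma>1$ and $\rho_0,\theta_0>0$ such that, for large $n$,
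\begin{equation}\label{eq:slack}
\gamma^2\rho\leq\rho_0<\sqrt\alpha\qquad\text{and}\qquad\gamma^2\theta\leq\theta_0<1\,.
\end{equation}

\begin{defn}\label{def:good}
A connected graph $S$ is \emph{good} if
\begin{equation}\label{eq:good}
k^{2\beta(S)}(2D)^{t(S)}\leq\gamma^{|S|}\,,
\end{equation}
and \emph{bad} otherwise. A general graph is good if all its components are good, and bad if all its components are bad. The empty graph is both.
\end{defn}

Trees are good. Both sides of \eqref{eq:good} multiply over components, so it holds for every good graph. Every graph is, in a unique way, the vertex-disjoint union of a bad graph and a good graph. We control the two parts by the following lemmas, proved in Appendix~\ref{sec:supp}.

\begin{lemma}\label{lem:bad}
We have $\Sb:=\sum_{K\text{ bad}}b^{|K|}\,|\Gamma K|^{-1/2}=O(1)$.
\end{lemma}

\begin{lemma}\label{lem:good}
For a good graph $S$, let
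\[
R(S)=\sum_{S'\text{ good}}n^{(v(S)-v(S'))/2}\,\big|\Eb[X^SX^{S'}]\big|\,,
\]
which depends only on $[S]$. Then $\Sg:=\sum_{[S]\text{ good}}(v(S)+1)R(S)^2=O(1)$.
\end{lemma}

In (ER) the $X_e$ are independent and centered, so $R(S)=\rho^{|S|}$. In that case Lemma~\ref{lem:good} is just a count of good graphs.

\subsection{Proof of Proposition~\ref{prop:main}}\label{subsec:proof-main}

\noindent\textbf{Step 1: a positive semidefinite matrix.}
The law of $(A_0,B_0)$ is invariant under simultaneous relabeling. Hence $\Pb^\bullet$ is the law of $(\tau(A_0),\tau'(B_0))$, where $\tau,\tau'$ are independent and uniform in $\Gamma$. Given $G$, these two graphs are independent and identically distributed, and
\[
\Eb[\phi_S(\tau(A_0))\mid G]=\mm(S):=\frac1{|\Gamma S|}\sum_{S'\in\Gamma S}X^{S'}\,.
\]
Regard $\mm$ as a vector indexed by the graphs with at most $D$ edges. Define
\[
\Psi=\sum_{K\text{ bad}}|X^K|\,|\Gamma K|^{-1/2}\,,\qquad\mathcal E=\{\Psi\leq\Sb/\eta\}\,.
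\]
By \eqref{eq:edge} we have $\Eb[\Psi]\leq\Sb$, so $\mathcal E$ has probability at least $1-\eta$. Let $\Pb'$ be the law of $(\tau(A_0),\tau'(B_0))$ given $\mathcal E$. Then $\TV(\Pb^\bullet,\Pb')\leq\eta$. Since $\mathcal E$ depends only on $G$,
\begin{equation}\label{eq:frobenius}
\Adv(\Pb',\Qb)^2=\sum_{|S|+|S'|\leq D}\Eb[\mm(S)\mm(S')\mid\mathcal E]^2\leq\big\|\Eb[\mm\mm^\top\mid\mathcal E]\big\|_F^2\,.
\end{equation}

\medskip\noindent\textbf{Step 2: removing the conditioning.}
For a bad graph $K$ and a $\Gamma$-orbit $\mathcal O$, let $\mathcal O_K$ be the set of good graphs $H$ that are vertex-disjoint from $K$ and satisfy $K\cup H\in\mathcal O$. Sorting the members of each orbit by their bad part gives
\[
\mm=\sum_{K\text{ bad}}X^K\mm_K\,,\qquad\text{where }\ \mm_K(S)=\frac1{|\mathcal O|}\sum_{H\in\mathcal O_K}X^H\ \text{ for }S\in\mathcal O\,.
\]
Cauchy--Schwarz, applied to $\langle z,\mm\rangle^2$ for each vector $z$, shows that
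\[
\mm\mm^\top\preceq\Psi\sum_{K\text{ bad}}|X^K|\,|\Gamma K|^{1/2}\,\mm_K\mm_K^\top\,.
\]
On $\mathcal E$ we may replace $\Psi$ by $\Sb/\eta$. The remaining sum is positive semidefinite, so its expectation given $\mathcal E$ is at most twice its unconditional expectation. The vector $\mm_K$ involves no edge of $K$, so it is independent of $X^K$ given $\sigma$. Therefore \eqref{eq:edge} gives
\begin{equation}\label{eq:psd}
\Eb[\mm\mm^\top\mid\mathcal E]\preceq\frac{2\Sb}{\eta}\sum_{K\text{ bad}}b^{|K|}\,|\Gamma K|^{1/2}\,\Eb[\mm_K\mm_K^\top]\,.
\end{equation}

\medskip\noindent\textbf{Step 3: the unconditioned matrices.}
Fix $K$, and consider only orbits with $\mathcal O_K\neq\emptyset$. Taking the bad part is a $\Gamma$-equivariant map from $\mathcal O$ onto $\Gamma K$, so $|\mathcal O|=|\Gamma K|\,|\mathcal O_K|$. The members of $\mathcal O_K$ are all isomorphic; let $H_{\mathcal O}$ be one of them. A class $[H]$ arises from at most $v(H)+1$ orbits, because the orbit of $K\cup H$ is determined by $[H]$ and by which vertex of $H$, if any, is placed at $1$. Put
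\[
r(\mathcal O,\mathcal O')=\frac1{|\mathcal O_K|}\sum_{H\in\mathcal O_K}\sum_{H'\in\mathcal O'_K}n^{(v(H)-v(H'))/2}\,\big|\Eb[X^HX^{H'}]\big|\,.
\]
The sets $\mathcal O'_K$ are disjoint, so $\sum_{\mathcal O'}r(\mathcal O,\mathcal O')\leq R(H_{\mathcal O})$. The powers of $n$ cancel in the product $r(\mathcal O,\mathcal O')r(\mathcal O',\mathcal O)$. Hence
\begin{align}
|\Gamma K|^2\,\big\|\Eb[\mm_K\mm_K^\top]\big\|_F^2
&=\sum_{\mathcal O,\mathcal O'}\frac1{|\mathcal O_K|\,|\mathcal O'_K|}\Big(\sum_{H\in\mathcal O_K}\sum_{H'\in\mathcal O'_K}\Eb[X^HX^{H'}]\Big)^2\nonumber\\
&\leq\sum_{\mathcal O,\mathcal O'}r(\mathcal O,\mathcal O')\,r(\mathcal O',\mathcal O)
\leq\sum_{\mathcal O,\mathcal O'}r(\mathcal O,\mathcal O')^2
\leq\sum_{\mathcal O}R(H_{\mathcal O})^2\leq\Sg\,.\label{eq:block}
\end{align}

The Frobenius norm is monotone on positive semidefinite matrices: if $0\preceq N_1\preceq N_2$, then $\|N_2\|_F^2-\|N_1\|_F^2=\operatorname{tr}[(N_2-N_1)(N_2+N_1)]\geq0$. So \eqref{eq:frobenius}, \eqref{eq:psd}, \eqref{eq:block} and the triangle inequality give
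\[
\Adv(\Pb',\Qb)\leq\frac{2\Sb}\eta\sum_{K\text{ bad}}b^{|K|}\,|\Gamma K|^{-1/2}\sqrt{\Sg}=\frac{2\,\Sb^2\sqrt{\Sg}}{\eta}\,.
\]
The numerator is $O(1)$ by Lemmas~\ref{lem:bad} and~\ref{lem:good}. \qed

\section{Detection in correlated SBMs}\label{sec:detection}

We now prove Item~(3) of Theorem~\ref{thm:informal}. No further low-degree calculation is needed.

\begin{thm}\label{thm:detection}
Assume Conjecture~\ref{conj} and (SBM). Then there is no polynomial-time one-sided test of $\mathcal S(n,\frac\lambda n;k,\epsilon;s)$ against $\mathcal S(n,\frac{\lambda s}n;k,\epsilon)^{\otimes2}$. In particular, strong detection between these laws is impossible in polynomial time.
\end{thm}

The following unconditional reduction replaces one factor of the null by an arbitrary law.

\begin{lemma}\label{lem:resample}
Let $\nu$ be the law of $B$ under $\Pb$, and let $\mu$ be a law on graphs that can be sampled in polynomial time. If $\Pb$ has a polynomial-time one-sided test against $\mu\otimes\nu$, then it has one against $\mu\otimes\nu'$ for every law $\nu'$. The same holds with the two coordinates exchanged.
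\end{lemma}

\begin{proof}
Let $\mathcal A$ be the given test, with level $\xi_n>0$, and put $M=\min\{n,\lceil\xi_n^{-1/2}\rceil\}$. On input $(A,B)$, set $A_1=A$ and draw $A_2,\dots,A_M$ independently from $\mu$. Run $\mathcal A$ on each pair $(A_i,B)$, with fresh coins. Accept if $i=1$ is the only index with $\mathcal A(A_i,B)=1$.

Under $\Pb$, each pair $(A_i,B)$ with $i\geq2$ has law $\mu\otimes\nu$. So we accept with probability at least $\Pb(\mathcal A=1)-M\xi_n=\Omega(1)$. Under $\mu\otimes\nu'$, the graphs $A_1,\dots,A_M$ are exchangeable given $B$. The $M$ events ``$i$ is the only such index'' are then disjoint and equally likely, so we accept with probability at most $1/M=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detection}]
Write $\mathcal S=\mathcal S(n,\frac{\lambda s}n;k,\epsilon)$ and $\mathcal G=\mathcal G(n,q)$. Both marginals of $\Pb$ equal $\mathcal S$. Suppose that $\Pb$ has a polynomial-time one-sided test against $\mathcal S\otimes\mathcal S$. By Lemma~\ref{lem:resample}, resampling the first graph from $\mathcal S$ gives one against $\mathcal S\otimes\mathcal G$. Resampling the second graph from $\mathcal G$ then gives one against $\mathcal G\otimes\mathcal G=\Qb$.

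A uniform relabeling of $B$ turns $\Pb^\bullet$ into $\Pb$ and preserves $\Qb$. So $\Pb^\bullet$ also has a polynomial-time one-sided test against $\Qb$. This contradicts Proposition~\ref{prop:main} and Theorem~\ref{thm:contiguity} with $D=\lceil e^{\sqrt{\log n}}\rceil$.
\end{proof}

\appendix

\section{Preliminary results on graphs and labels}\label{sec:prelim}

Otter \cite{Otter48} proved that the number of isomorphism classes of trees with $m$ edges is asymptotic to a constant times $m^{-5/2}\alpha^{-m}$, where $1/\alpha=2.955\ldots$. We use only the upper bound $O(\alpha^{-m})$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(1)] Adding $y$ edges to a given graph, possibly with new endpoints, produces at most $(2D^2)^y$ classes of graphs with at most $D$ edges.
\item[(2)] For $0<x<\alpha$, the sum $\sum_{[F]}x^{|F|}$ over all finite pseudoforests converges. For $0<x<1$, so does the sum $\sum_{[Z]}x^{|Z|}$ over all finite graphs of maximum degree at most two.
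\end{enumerate}
\end{lemma}

\begin{proof}
For Item~(1), place the given graph on $[2D]$. Each resulting class has a representative obtained by adding $y$ of the $\binom{2D}2\leq2D^2$ pairs.

In Item~(2), each sum equals $\prod_{[J]}(1-x^{|J|})^{-1}$, taken over the connected classes of that kind. It therefore converges if $\sum_{[J]}x^{|J|}$ does. A connected pseudoforest is a tree or a tree plus one edge, so there are $O(m^2\alpha^{-m})$ classes with $m$ edges. A connected graph of maximum degree at most two is a path or a cycle, so there are at most two classes with $m$ edges.
\end{proof}

The next lemma comes from the classical duality between colorings and flows \cite{Tutte54}.

\begin{lemma}\label{lem:flow}
Let $S$ be any graph and let $a_e,a_e'\in[0,1]$ for $e\in S$. Then
\[
0\leq\Eb\Big[\prod_{e\in S}(a_e+a_e'\omega_e)\Big]\leq k^{\beta(S)}\,.
\]
The expectation is zero if $a_e=0$ for some edge $e$ with an endpoint of degree one.
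\end{lemma}

\begin{proof}
Orient the edges, and let $\zeta$ be a primitive $k$-th root of unity. For $e=(i,j)$ we have $\omega_e=\sum_{x\in\mathbb Z_k\setminus\{0\}}\zeta^{x(\sigma_i-\sigma_j)}$. Expand the product as a sum over $(x_e)\in\mathbb Z_k^S$, where $e$ has weight $a_e$ if $x_e=0$ and weight $a'_e$ otherwise. Averaging over $\sigma$ keeps exactly the flows, that is, the assignments with zero net outflow at every vertex. Each flow contributes a number in $[0,1]$. A flow is determined by its values outside a spanning forest, so there are at most $k^{\beta(S)}$ of them. Every flow vanishes on an edge with an endpoint of degree one.
\end{proof}

\section{Supplementary proofs}\label{sec:supp}

\subsection{Proof of Lemma~\ref{lem:bad}}

The sum $\Sb$ equals the sum of $b^{|K|}|\Gamma K|^{1/2}$ over the orbits of bad graphs. Suppose that $K$ has $a_J$ components in each connected class $[J]$. Then $[K]$ has at most $\prod_{[J]}n^{a_Jv(J)}/a_J!$ members, and it splits into at most $v(K)+1\leq3^{|K|}$ orbits. Hence
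\[
\Sb\leq\prod_{[J]}\ \sum_{a\geq0}\frac{x_J^a}{\sqrt{a!}}\,,\qquad x_J=n^{v(J)/2}(3b)^{|J|}=n^{-t(J)/2}\big(9k\sqrt{nq}\big)^{|J|}\,.
\]
Here $[J]$ runs over the connected bad classes. The last equality uses $v(J)=|J|-t(J)$, which holds because $J$ is not a tree. It suffices to show that $\sum_{[J]}x_J=O(1)$, for then each factor is $1+O(x_J)$.

If $t(J)=0$, then $\beta(J)=1$, and $J$ is bad only if $\gamma^{|J|}<k^2$. In (ER) there is no such class. In (SBM) there are boundedly many, and each has $x_J=O(1)$ since $nq=O(1)$.

If $t(J)=t\geq1$, then $\beta(J)=t+1\leq2t$, so $\gamma^{|J|}<(2k^4D)^t$. Thus $|J|\leq t\ell$, where $\ell=\log_\gamma(2k^4D)=O(\log D)$. The graph $J$ is a spanning tree plus $t+1$ edges. By Otter's bound and Lemma~\ref{lem:count}(1), there are $O(3^{t\ell}(2D^2)^{2t})$ such classes. Their total contribution is at most
\[
O(1)\sum_{t\geq1}\Big(4D^4\big(27k\sqrt{2+nq}\big)^{\ell}\,n^{-1/2}\Big)^t=o(1)\,,
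\]
because the ratio of this geometric series is $n^{-1/2+o(1)}$ by \eqref{eq:degree}. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

In the block model, an edge of $S$ can contribute to $R(S)$ through the correlation $\rho$ or through the community signal $\theta$. Edges of the second kind mostly form paths and cycles, and each exception costs a power of $n$. To state this precisely, call a partition $S=T\cup Z\cup Y$ of the edges a \emph{splitting} if every vertex of $Z$ has degree two in $S$ and lies outside $V(T)$.

\begin{lemma}\label{lem:split}
Every good graph $S$ with $|S|\leq D$ has a splitting such that
\[
R(S)\leq O(1)\cdot k^{2\beta(S)}\,\rho^{|T|}\,\theta^{|Z|}\,\big(8Dn^{-1/12}\big)^{|Y|}\,.
\]
\end{lemma}

\begin{proof}
In (ER) we have $R(S)=\rho^{|S|}$, and we take $T=S$ (with $0^0=1$). So let $k\geq2$. Consider a good $S'$ with $\Eb[X^SX^{S'}]\neq0$, and put
\[
T=S\cap S'\,,\qquad W=S\setminus S'\,,\qquad U=V(S)\setminus V(S')\,,\qquad j=|W|-|U|\,.
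\]
Define $W',U',j'$ by exchanging $S$ and $S'$. By \eqref{eq:edge} and Lemma~\ref{lem:flow} applied to $S\cup S'$,
\begin{equation}\label{eq:moment}
\big|\Eb[X^SX^{S'}]\big|\leq\rho^{|T|}\big(\theta/\sqrt n\big)^{|W|+|W'|}\,k^{\beta(S\cup S')}\,,
\end{equation}
and no vertex of $U\cup U'$ has degree one in $S\cup S'$. All edges at a vertex of $U$ belong to $W$. Summing the degrees in $W$ gives
\begin{equation}\label{eq:handshake}
2j=\sum_{i\in U}\big(\deg_W(i)-2\big)+\sum_{i\notin U}\deg_W(i)\,,
\end{equation}
where every term is nonnegative. The same holds for $W',U',j'$.

\medskip\noindent\emph{Bounding one term.}
Let $Z$ consist of the edges of $W$ whose two endpoints lie in $U$ and have degree two, and let $Y=W\setminus Z$. Then $(T,Z,Y)$ is a splitting. Each edge of $Y$ has an endpoint outside $U$, or an endpoint in $U$ of degree $d\geq3$. Since $d\leq3(d-2)$ for $d\geq3$, \eqref{eq:handshake} gives $|Y|\leq6j$.

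Let $h$ be the number of components of $S'$ that avoid $V(S)$. Then $c(S\cup S')\leq c(S)+h$, so $\beta(S\cup S')\leq\beta(S)+j'+h$. Each such component $J$ lies in $W'$ and has no vertex of degree one. It therefore contains a cycle, and \eqref{eq:good} gives $k\leq\gamma^{|J|}$. Hence $k^h\leq\gamma^{|W'|}$.

Insert these bounds in \eqref{eq:moment}, and use $v(S)-v(S')=|U|-|U'|$ and $\theta\leq1$. The term of $R(S)$ indexed by $S'$ is at most
\begin{equation}\label{eq:term}
k^{\beta(S)}\cdot\Big[\rho^{|T|}\theta^{|Z|}n^{-|Y|/12}\Big]\cdot\Big[(\gamma\theta)^{|W'|}\,n^{-|U'|}\,(k/\sqrt n)^{j'}\Big]\,.
\end{equation}
The first bracket depends only on the splitting. The second depends only on $W'$, since $U'=V(W')\setminus V(S)$. The splitting and $W'$ determine $S'=T\cup W'$, so we may sum the two brackets separately.

\medskip\noindent\emph{Summing over $W'$.}
Fix $w=|W'|\leq D$ and $j'$, and put $u=w-j'$. There are at most $n^u/u!$ choices of $U'$. By \eqref{eq:handshake}, the degrees in $W'$ arise by giving two to each vertex of $U'$ and distributing $2j'$ further units over $V(S)\cup U'$. This set has at most $3D$ vertices, so there are at most $(3D)^{2j'}$ degree sequences. Pairing half-edges, as in the configuration model \cite{Bollobas80}, shows that at most $(2w-1)!!/\prod_i\deg(i)!\leq2^ww!/2^u$ graphs have a given sequence. So the number of choices of $W'$ is at most
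\[
n^u\,(3D)^{2j'}\,2^{j'}\,\frac{w!}{u!}\leq n^u(18D^3)^{j'}\,.
\]
By \eqref{eq:slack} and $D=n^{o(1)}$, the second bracket sums to at most
\[
\sum_{w\geq0}(\gamma\theta)^w\sum_{j'\geq0}\big(18kD^3/\sqrt n\big)^{j'}=O(1)\,.
\]

\medskip\noindent\emph{Summing over splittings.}
There are at most $D^y$ choices of $Y$ with $|Y|=y$. Given $Y$, the graph $Z$ is a union of components of $S\setminus Y$. Each of these either meets $V(Y)$ or is a cycle component of $S$, so at most $2y+\beta(S)$ components are eligible. Therefore
\[
\sum_{\text{splittings}}(8D)^{-|Y|}\leq\sum_{y\geq0}D^y\,2^{2y+\beta(S)}(8D)^{-y}=2^{1+\beta(S)}\leq2k^{\beta(S)}\,.
\]
So the first bracket in \eqref{eq:term} sums to at most $2k^{\beta(S)}$ times the maximum of $\rho^{|T|}\theta^{|Z|}(8Dn^{-1/12})^{|Y|}$ over all splittings. A maximizing splitting has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
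For each good class, fix a representative $S$ and a splitting from Lemma~\ref{lem:split}. We have $\sqrt{v(S)+1}=O(\gamma^{|S|})$, and $8\gamma^2Dn^{-1/12}\leq(2D)^{-1}$ for large $n$. Together with \eqref{eq:good} and \eqref{eq:slack}, this gives
\[
(v(S)+1)R(S)^2\leq O(1)\cdot\rho_0^{2|T|}\,\theta_0^{2|Z|}\,(4D^2)^{-|Y|-t(S)}\,.
\]
Delete $t(S)$ edges from $S$ to leave a pseudoforest, and let $F$ be the part of $T$ that survives. Then $S$ is obtained from the vertex-disjoint union $F\cup Z$ by adding $y\leq|Y|+t(S)$ edges. The bound above is thus at most $O(1)\cdot\rho_0^{2|F|}\theta_0^{2|Z|}(4D^2)^{-y}$. By Lemma~\ref{lem:count}(1), at most $(2D^2)^y$ classes $[S]$ give the same triple $([F],[Z],y)$. Hence
\[
\Sg\leq O(1)\sum_{[F]}\rho_0^{2|F|}\sum_{[Z]}\theta_0^{2|Z|}\sum_{y\geq0}2^{-y}\,,
\]
where $F$ runs over pseudoforests and $Z$ over graphs of maximum degree at most two. Since $\rho_0^2<\alpha$ and $\theta_0^2<1$, this is $O(1)$ by Lemma~\ref{lem:count}(2).
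\end{proof}

\end{document}
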